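\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PBTD}{\mathrm{PBTD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\NCTD}{\mathrm{NCTD}}
\newcommand{\LIN}{\mathrm{LINSET}}
\newcommand{\CF}{\mathrm{CF}\mbox{-}\mathrm{LINSET}}
\newcommand{\NE}{\mathrm{NE}\mbox{-}\mathrm{LINSET}}
\newcommand{\NECF}{\mathrm{NE}\mbox{-}\mathrm{CF}\mbox{-}\mathrm{LINSET}}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\sm}{\setminus}

\begin{document}

\title{The Exact Teaching Complexity of Linear Sets and Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine the preference-based teaching dimension (PBTD) of the classes of linear sets and halfspaces for which Gao, Ries, Simon and Zilles gave upper and lower bounds. For each of their four classes of linear sets with at most $k\ge2$ generators it equals $k$, and for each shift-extension it equals $k+1$. For Euclidean halfspaces it equals $2$ in every dimension, where the previous upper bound was $6$. The lower bounds hold for all teachers that are collusion-free in the sense of Goldman and Mathias. We also determine the recursive teaching dimension (RTD) of all eight classes of linear sets. In particular, the submonoids of $\nats_0$ with at most $k$ generators have RTD exactly $2k-1$. For $k\ge4$, it had been open whether this number is finite.
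\end{abstract}

\section{Introduction}

In the classical model of teaching~\cite{SM1991,GK1995}, a teacher conveys a concept $L$ from a class $\cL$ by listing labeled examples that rule out every other member of $\cL$. Fewer examples may suffice if the student cooperates, but then collusion has to be excluded. The criterion of Goldman and Mathias~\cite{GM1996} is that additional correctly labeled examples must never lead the student away from the target. Three models that meet this criterion concern us here, in order of increasing power:
\begin{itemize}
\item In \emph{recursive teaching}~\cite{ZLHZ2011,MGZ2014}, the concepts are dealt with in a sequence of rounds, and concepts from earlier rounds need not be ruled out.
\item In \emph{preference-based teaching}~\cite{GRSZ2017}, the rounds are replaced by an arbitrary strict partial order on $\cL$.
\item In \emph{no-clash teaching}~\cite{KSZ2019}, nothing is required beyond the Goldman--Mathias criterion.
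\end{itemize}
The respective worst-case numbers of examples are denoted by RTD, PBTD and NCTD.

Gao, Ries, Simon and Zilles~\cite{GRSZ2017} introduced the preference-based model in order to handle infinite classes. Their two principal applications were linear sets over $\nats_0$, whose recursive teaching had been investigated by Gao, Simon and Zilles~\cite{GSZ2015}, and Euclidean halfspaces. In both applications they left gaps between the upper and lower bounds. We close all of these gaps, as well as those in the table of RTD bounds that they quote from~\cite{GSZ2015}. Our results are the following, for all $k\ge2$ and $d\ge1$.

(i) The four classes of linear sets with at most $k$ generators from~\cite{GRSZ2017} have PBTD exactly $k$, and their shift-extensions have PBTD exactly $k+1$, whether or not negative examples are allowed (Section~\ref{sec:linsets}). For the two non-erasing classes, the earlier lower bound on the PBTD was $\lfloor(k-1)/2\rfloor$. Our lower bounds hold for the NCTD, so no other collusion-free model can do better.

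(ii) The class $\LIN_k$ of linear sets with origin $0$ and at most $k$ generators has RTD exactly $2k-1$, and its shift-extension has RTD exactly $2k$ (Section~\ref{sec:rtd}). The cases $k\le3$ of $\LIN_k$ were studied in~\cite{GSZ2015}. Finiteness for $k\ge4$ is stated as open in~\cite{GRSZ2017}. For the other six classes, RTD and PBTD coincide.

(iii) The halfspaces in $\reals^d$ have PBTD and NCTD exactly $2$ (Section~\ref{sec:halfspaces}). In~\cite{GRSZ2017}, two examples were shown to suffice for homogeneous halfspaces, and six in general.

\section{Basic Definitions and Facts}\label{sec:definitions}

We write $\nats=\{1,2,\ldots\}$ and $\nats_0=\nats\cup\{0\}$. Let $\cL$ be a family of subsets, called \emph{concepts}, of a universe $\cX$. A concept $L$ is \emph{consistent} with the labeled example $(x,+)$ if $x\in L$, and with $(x,-)$ if $x\notin L$. A \emph{teacher mapping} $T$ assigns to each $L\in\cL$ a set $T(L)$ of labeled examples with which $L$ is consistent. Its \emph{order} is $\sup_L|T(L)|$. We call $L'\in\cL$ a \emph{rival} of $L$ if $L'\ne L$ and $L'$ is consistent with $T(L)$.

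\begin{definition}
A teacher mapping $T$ for $\cL$ is
\begin{enumerate}
\item \emph{non-clashing} if no two concepts are rivals of each other;
\item \emph{preference-based} if there is a strict partial order $\prec$ on $\cL$ such that $L'\prec L$ (``$L$ is preferred over $L'$'') whenever $L'$ is a rival of $L$;
\item \emph{recursive} if there is a \emph{rank function} $\rho:\cL\to\nats$ such that $\rho(L')<\rho(L)$ whenever $L'$ is a rival of $L$.
\end{enumerate}
The least order of a mapping of the respective kind is denoted by $\NCTD(\cL)$, $\PBTD(\cL)$ and $\RTD(\cL)$. If only positive examples may be used, we write $\PBTD^+(\cL)$ and $\RTD^+(\cL)$.
\end{definition}

These agree with the definitions in~\cite{GRSZ2017,KSZ2019}. In particular, the non-empty level sets of a rank function are the blocks of a teaching sequence in the sense of~\cite{GRSZ2017}, and conversely. All five parameters are monotonic, that is, they do not increase when we pass to a subclass. The definition also gives
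\begin{equation}\label{eq:chain}
\NCTD\le\PBTD\le\PBTD^+\quad\mbox{and}\quad\PBTD\le\RTD\le\RTD^+\enspace.
\end{equation}
A teacher who meets the Goldman--Mathias criterion is non-clashing~\cite{KSZ2019}: if $L$ and $L'$ were rivals of each other, the student would have to return both of them on input $T(L)\cup T(L')$.

\paragraph{Linear sets.}
For a finite non-empty set $G\subset\nats$, let $\spn{G}$ and $\spn{G}_+$ be the sets of all sums $\sum_{g\in G}a_g g$ with coefficients in $\nats_0$ and in $\nats$, respectively. Thus $\spn{G}_+=\sum_{g\in G}g+\spn{G}$. The classes of interest are
\begin{align*}
\LIN_k&=\{\spn{G}:1\le|G|\le k\}\enspace,\\
\CF_k&=\{\spn{G}:1\le|G|\le k,\ \gcd(G)=1\}\enspace,\\
\NE_k&=\{\spn{G}_+:1\le|G|\le k\}\enspace,\\
\NECF_k&=\{\spn{G}_+:1\le|G|\le k,\ \gcd(G)=1\}
\end{align*}
over the universe $\nats_0$, together with their \emph{shift-extensions} $\cL'=\{c+L:c\in\nats_0,\ L\in\cL\}$. The prefixes stand for ``co-finite'' and ``non-erasing''. We assume $k\ge2$ throughout; for $k=1$, two of the classes consist of a single concept.

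Each concept in these eight classes has a unique representation $N+S$ with $N\in\nats_0$ and $S\in\LIN_k$, because $N$ must be its minimum. An \emph{atom} of $S$ is a non-zero element of $S$ that is not the sum of two non-zero elements of $S$. We use the following standard facts~\cite{RG2009}. The set $A(S)$ of atoms generates $S$ and is contained in every generating set, so $|A(S)|\le k$. The least positive element $m(S)$ of $S$ is an atom. The set $\spn{G}$ is co-finite if and only if $\gcd(G)=1$.

\section{Preference-based Teaching of Linear Sets}\label{sec:linsets}

The bounds obtained in~\cite[Section~6]{GRSZ2017} are as follows, where $[a:b]$ denotes a range of integers:
\[
\begin{array}{|l|c|c|}
\hline
 &\PBTD^+&\PBTD\\ \hline
\LIN_k,\ \CF_k & k & [k-1:k]\\
\NE_k,\ \NECF_k & [k-1:k] & [\lfloor\frac{k-1}{2}\rfloor:k]\\
\mbox{the four shift-extensions} & k+1 & [k-1:k+1]\\ \hline
\end{array}
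\]
For recursive teaching, \cite{GSZ2015} gives $\RTD(\CF_k)\in[k-1:k]$ and $\RTD(\NE'_k)\in[k-1:k+1]$. We show that the upper end of each range is the true value.

\begin{theorem}\label{th:linsets}
Let $k\ge2$ and let $\cL$ be one of $\LIN_k$, $\CF_k$, $\NE_k$ and $\NECF_k$. Then
\begin{align*}
\NCTD(\cL)&=\PBTD(\cL)=\PBTD^+(\cL)=k\enspace,\\
\NCTD(\cL')&=\PBTD(\cL')=\PBTD^+(\cL')=k+1\enspace.
\end{align*}
Each of these values is attained by a finite subclass. If $\cL\ne\LIN_k$, then moreover $\RTD(\cL)=\RTD^+(\cL)=k$ and $\RTD(\cL')=\RTD^+(\cL')=k+1$.
\end{theorem}

The lower bounds on the PBTD in~\cite{GRSZ2017} come from subclasses in which the smallest generator is fixed, so that only $k-1$ generators vary. We let the smallest generator vary over many orders of magnitude and then count. For $k=2$ the effect is easy to see. There are on the order of $F\log F$ coprime pairs $2\le a<b$ with $ab\le F$. The corresponding sets $\spn{a,b}$ are distinct and contain all integers from $F$ on. Only $2F$ labeled examples carry any information about them, so one example per concept is not enough.

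For general $k$, we show that a prime $p$, used as the smallest generator, contributes at least a constant times $F^{k-1}/p$ concepts that contain all integers from $F$ on. Since $\sum_p1/p$ diverges, these concepts outnumber the relevant sets of $k-1$ examples. The full proof of Theorem~\ref{th:linsets} is in Appendix~\ref{app:linsets}.

\section{Recursive Teaching of Linear Sets}\label{sec:rtd}

Theorem~\ref{th:linsets} leaves out the RTD of $\LIN_k$ and $\LIN'_k$. These classes behave differently because a concept such as $\spn{2}$ has infinitely many rivals under every teacher mapping of finite order, and the ranks of these rivals have to be bounded. It is known that $\RTD^+(\LIN_k)=\infty$~\cite{GSZ2015}. With negative examples, the bounded ranks cost exactly $k-1$ additional examples.

\begin{theorem}\label{th:rtd}
For every $k\ge2$, we have $\RTD(\LIN_k)=2k-1$ and $\RTD(\LIN'_k)=2k$.
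\end{theorem}

The theorem follows from Lemmas~\ref{lem:rtd-ub} and~\ref{lem:rtd-lb} below.

\subsection{The Upper Bounds in Theorem~\ref{th:rtd}}

Let $S\in\LIN_k$ and $m=m(S)$. The \emph{Ap\'ery set} of $S$ is $\mathrm{Ap}(S)=\{w\in S:w-m\notin S\}$. It contains every atom $g\ne m$. For such an atom, let $\lambda_S(g)$ be the largest $\ell$ for which there are non-zero elements $s_1,\ldots,s_\ell\in S$, not necessarily distinct, with
\begin{equation}\label{eq:long-sum}
s_1=g\quad\mbox{and}\quad s_1+\cdots+s_\ell\in\mathrm{Ap}(S)\enspace.
\end{equation}
We have $1\le\lambda_S(g)\le m-1$. Indeed, if $\ell\ge m$, then two of the $\ell+1$ partial sums (including the empty one) are congruent modulo $m$. Some block of summands then adds up to a positive multiple of $m$, and so $s_1+\cdots+s_\ell-m\in S$.

For each atom $g\ne m$, fix a sum~(\ref{eq:long-sum}) with $\lambda_S(g)$ summands and let $w_g$ be its value. Note that $w_g\ge g>m$. Define
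\begin{align*}
T(S)&=\{(g,+):g\in A(S)\}\cup\{(w_g-m,-):g\in A(S)\sm\{m\}\}\enspace,\\
\Phi(S)&=\sum_{g\in A(S)\sm\{m\}}k^{\lambda_S(g)}\enspace.
\end{align*}
Then $S$ is consistent with $T(S)$, and we have $|T(S)|\le2k-1$ and $0\le\Phi(S)<k^m$.

\begin{lemma}\label{lem:potential}
If $S'\in\LIN_k$ is a rival of $S$ and $m(S')=m(S)$, then $\Phi(S')>\Phi(S)$.
\end{lemma}

\begin{proof}
The positive examples give $S\subsetneq S'$. The negative examples give $w_g\in\mathrm{Ap}(S')$ for all $g\in A(S)\sm\{m\}$. Hence $\lambda_{S'}(g)\ge\lambda_S(g)$ for each common atom $g\ne m$ of $S$ and $S'$.

Let $E=A(S)\sm A(S')$. If $E$ is empty, then $A(S)\subsetneq A(S')$ and the assertion follows. Otherwise, note that $m\notin E$, so $|E|\le k-1$. Choose $g\in E$ such that $\ell=\lambda_S(g)$ is largest. Since $g$ is not an atom of $S'$, it is a sum of two or more atoms of $S'$. Since $g$ is an atom of $S$, one of these summands, say $g'$, is not in $S$. Substituting this decomposition of $g$ into the sum that defines $w_g$ shows that $\lambda_{S'}(g')\ge\ell+1$. As $g'$ is not a common atom,
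\[
\Phi(S')-\Phi(S)\ge k^{\ell+1}-|E|\,k^\ell>0\enspace.
\]
\qed
\end{proof}

\begin{lemma}\label{lem:rtd-ub}
$\RTD(\LIN_k)\le2k-1$ and $\RTD(\LIN'_k)\le2k$.
\end{lemma}

\begin{proof}
Teach $c+S\in\LIN'_k$ by $(c,+)$ and the examples $(c+x,b)$ with $(x,b)\in T(S)$. These are at most $2k$ examples. Let $j=2c+m(S)$ be the sum of the two smallest elements of $c+S$, and put
\[
\rho(c+S)=k^{j+1}-\Phi(S)\enspace.
\]
Since $0\le\Phi(S)<k^j$ and $k\ge2$, we have $k^j<\rho(c+S)\le k^{j+1}$.

A rival $c'+S'$ contains $c$ and $c+m(S)$. Thus $c'\le c$ and $c'+m(S')\le c+m(S)$. If one of these inequalities is strict, then the rival has a smaller value of $j$ and hence a smaller rank. Otherwise $c'=c$, $m(S')=m(S)$, and $S'$ is a rival of $S$. The rank is then smaller by Lemma~\ref{lem:potential}. This proves the second bound. Within $\LIN_k$, the example $(c,+)=(0,+)$ excludes nothing and can be dropped, which proves the first.
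\qed
\end{proof}

\subsection{The Lower Bounds in Theorem~\ref{th:rtd}}

We work with linear sets that have one generator in each residue class modulo $k$. Finite families of such sets underlie the lower bounds $k-1$ in~\cite{GRSZ2017}. We combine them with the classical use of the Chinese Remainder Theorem to produce large boxes of lattice points that are invisible from the origin, see~\cite{HS1971}.

Call $z=(z_0,\ldots,z_{k-1})\in\nats_0^k$ \emph{balanced} if $z_r\equiv r\pmod k$ for all $r$ and there is a $Y>0$ such that $Y\le z_r-z_0\le2Y$ for all $r\ge1$. For balanced $z$, let
\[
M_z=\bigcup_{r=0}^{k-1}(z_r+k\nats_0)\enspace.
\]
This set contains all integers from $\max_r z_r$ on. In particular, $M_z-z_0$ contains all integers that are at least $2Y$, and hence the sum of any two of its elements that are not multiples of $k$. It is therefore closed under addition, and
\[
M_z=z_0+\spn{k,z_1-z_0,\ldots,z_{k-1}-z_0}\enspace.
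\]
So, for every $u\in\nats$, the set $uM_z=\{ux:x\in M_z\}$ belongs to $\LIN'_k$. It belongs to $\LIN_k$ if $z_0=0$.

\begin{lemma}\label{lem:rtd-lb}
$\RTD(\LIN_k)\ge2k-1$ and $\RTD(\LIN'_k)\ge2k$.
\end{lemma}

\begin{proof}
Suppose that $T$ is a recursive teacher mapping with rank function $\rho$, either for $\LIN_k$ and of order at most $2k-2$ (the \emph{unshifted case}), or for $\LIN'_k$ and of order at most $2k-1$ (the \emph{shifted case}). We prove the following for every $D\in\nats_0$.
\begin{itemize}
\item[$(*_D)$] For every $K$, there is a balanced $z$ with $z_0=0$ and $z_1,\ldots,z_{k-1}>K$ such that $\rho(uM_z)>D$ for all $u\in\nats$.
\end{itemize}
This yields a contradiction. Take $D=\rho(\spn{k})$ and let $K$ exceed all numbers that occur in $T(\spn{k})$. Then $M_z\ne\spn{k}$, and the two sets agree up to $K$. So $M_z$ is a rival of $\spn{k}$ whose rank is larger than that of $\spn{k}$.

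Statement $(*_0)$ holds because ranks are positive. Assume $(*_D)$ and let $y$ be a vector that it supplies. We prove $(*_{D+1})$ for a given $K$ in three stages.

\smallskip\noindent\textbf{Stage 1: the choice of $z$.}
Let $V$ be the set of all $v=(v_0,\ldots,v_{k-1})\in\ints^k$ with $v_0\ge0$ and $|v_r|\le D+1$ for all $r$. Choose pairwise distinct primes $p_v>k$ for $v\in V$, and let $Q=k\prod_vp_v$. For each $r\ge1$, the congruences
\[
z_r\equiv r\pmod k\enspace,\qquad z_r+kv_r\equiv0\pmod{p_v}\quad(v\in V)
\]
have a common solution in every interval $[W,W+Q)$. Put $z_0=0$ and choose all the other $z_r$ as solutions in the same such interval. If $W>K$ is large enough, then for each $v\in V$ the vector $z+kv$ is balanced and the integers $(z_r+kv_r)/p_v$, $r\ge1$, exceed all coordinates of $y$. Hence
\begin{equation}\label{eq:crt}
z_r+kv_r\in p_vM_y\quad\mbox{for all $v\in V$ and $r\ge1$}\enspace.
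\end{equation}
Suppose that this $z$ does not satisfy $(*_{D+1})$, so that $\rho(uM_z)\le D+1$ for some $u$.

\smallskip\noindent\textbf{Stage 2: a concept whose examples are forced.}
A \emph{neighbor} of a vector $x$ is a vector in $\nats_0^k$ obtained by changing one coordinate of $x$ by $\pm k$. In the unshifted case, the coordinate $x_0$ may not be changed. Start at $x=z$. As long as there is a neighbor $x'$ such that $uM_{x'}$ is a rival of $uM_x$, move to $x'$. Each move lowers the rank, so at most $D$ moves occur. Thus all vectors visited, and all their neighbors, lie in $z+kV$.

Let $x=z+kv$ be the final vector. Raising $x_r$ by $k$ changes $uM_x$ only at the point $ux_r$. Lowering $x_r$ by $k$ changes it only at the point $u(x_r-k)$. These points are pairwise distinct. Since no neighbor gives a rival, $T(uM_x)$ contains the point belonging to each neighbor. In the unshifted case there are $2k-2$ neighbors. In the shifted case there are $2k$ neighbors if $x_0>0$, which is too many, and $2k-1$ if $x_0=0$. In both cases, therefore, $x_0=0$ and there is no room for any other example:
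\begin{equation}\label{eq:forced}
T(uM_x)\subseteq\{(0,+)\}\cup\{(ux_r,+),\,(u(x_r-k),-):1\le r\le k-1\}\enspace.
\end{equation}

\smallskip\noindent\textbf{Stage 3: a rival of large rank.}
The concept $up_vM_y$ contains $0$ and, by~(\ref{eq:crt}), all $ux_r$ with $r\ge1$. It contains none of the numbers $u(x_r-k)$, because $p_v$ divides $x_r$ but not $k$. It also does not contain $uk$, which lies in $uM_x$. By~(\ref{eq:forced}), it is a rival of $uM_x$. Hence $\rho(up_vM_y)<\rho(uM_x)\le D+1$, contrary to the choice of $y$. This proves $(*_{D+1})$.
\qed
\end{proof}

\section{Preference-based Teaching of Halfspaces}\label{sec:halfspaces}

Let $\cH_d$ be the class of all sets $\{x\in\reals^d:w^\top x+b\ge0\}$ with $w\in\reals^d\sm\{0\}$ and $b\in\reals$. It is shown in~\cite[Section~7]{GRSZ2017} that $\PBTD(\cH_d)\le6$, and that the subclass with $b=0$ has PBTD $2$ for $d\ge2$. From the proof for $b=0$ we borrow two ideas. Weight vectors with more trailing zeros are preferred, and a positive example on the boundary is placed so that the target optimizes the student's preference. With a suitable quadratic preference, this one boundary example determines the weights and the bias simultaneously.

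\begin{theorem}\label{th:halfspaces}
For every $d\ge1$, we have $\NCTD(\cH_d)=\PBTD(\cH_d)=2$.
\end{theorem}

\begin{proof}
We begin with the upper bound. Scale $w$ so that its last non-zero coordinate is $\pm1$. Each halfspace then has a unique representation
\[
H=\{x:a^\top(x_1,\ldots,x_{i-1})+sx_i+b\ge0\}
\]
with $1\le i\le d$, $s\in\{-1,1\}$, $a\in\reals^{i-1}$ and $b\in\reals$. Put $\psi(H)=b+\frac12\|a\|^2$, with the Euclidean norm. The student prefers smaller $i$ and, for equal $i$, smaller $\psi$. This is a strict partial order. The teacher presents $(x^+,+)$ and $(x^-,-)$, where
\[
x^+=\bigl(a,\,-s(\|a\|^2+b),\,0,\ldots,0\bigr)\quad\mbox{and}\quad x^-=x^+-se_i
\]
and $e_i$ is the $i$-th unit vector. The affine function that defines $H$ takes the values $0$ and $-1$ at these points, so the labels are correct.

Let $H'$, with parameters $(i',s',a',b')$, be a rival of $H$. The two examples differ only in coordinate $i$, so the $i$-th weight of $H'$ is non-zero and has sign $s$. Hence $i'\ge i$. If $i'>i$, then $H$ is preferred. If $i'=i$, then $s'=s$, and $x^+\in H'$ means that $b'-b\ge\|a\|^2-a^\top a'$. It follows that
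\[
\psi(H')-\psi(H)\ge\|a\|^2-a^\top a'+\tfrac12\|a'\|^2-\tfrac12\|a\|^2=\tfrac12\|a-a'\|^2\enspace.
\]
So $\psi(H')\le\psi(H)$ would force $a'=a$ and then $b'=b$, contrary to $H'\ne H$. Thus $H$ is preferred over all its rivals, and $\PBTD(\cH_d)\le2$.

For the lower bound, suppose that $T$ is non-clashing and of order at most $1$. Let $U_t=\{x:x_1\ge t\}$ and $V_t=\{x:x_1\le t\}$. If $T(U_t)$ has no example on the hyperplane $x_1=t$, then $t$ lies in an open interval $I_t$ with rational endpoints such that $U_{t'}$ is consistent with $T(U_t)$ for all $t'\in I_t$. Two distinct values of $t$ with the same interval would give a clash. So this happens for only countably many $t$, and the same is true for $V_t$. For any remaining $t$, each of $T(U_t)$ and $T(V_t)$ consists of one positive example on the hyperplane $x_1=t$. Then $U_t$ and $V_t$ are rivals of each other, a contradiction. The theorem now follows from~(\ref{eq:chain}).
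\qed
\end{proof}

The construction is an instance of the familiar duality between hyperplanes and points with respect to a paraboloid. The boundary of $H$ is tangent to the surface $sx_i=-\frac12\sum_{j<i}x_j^2-\psi(H)$, and $x^+$ is a point of tangency.

\section{Conclusions}

For all eight classes of linear sets, preference-based teaching with positive examples is optimal among collusion-free protocols: neither negative examples nor the greater freedom of the no-clash model reduces the worst-case number of examples. Recursive teaching achieves the same optimum for six of the classes, and needs exactly $k-1$ more examples for $\LIN_k$ and its shift-extension. For halfspaces, the preference-based model is again optimal, and two examples suffice in every dimension.

\appendix

\section{Proof of Theorem~\ref{th:linsets}}\label{app:linsets}

By~(\ref{eq:chain}), it suffices to prove the upper bounds for $\PBTD^+$ and $\RTD^+$, which we do in Section~\ref{app:ub}, and the lower bounds for the NCTD of finite subclasses, which we do in Section~\ref{app:lb}.

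\subsection{The Upper Bounds in Theorem~\ref{th:linsets}}\label{app:ub}

The upper bounds on $\PBTD^+$ are due to~\cite{GRSZ2017}, and those on $\RTD^+(\CF_k)$ and $\RTD^+(\NE'_k)$ to~\cite{GSZ2015}. For completeness, we give one proof for all cases, using essentially the teaching sets of~\cite{GRSZ2017}.

Let $A^-(S)$ consist of the $k-1$ smallest atoms of $S$, or of all atoms if there are fewer. Let $T$ assign to the concept $N+S$ the following positive examples:
\begin{enumerate}
\item[(a)] $A(S)$ in the classes $\LIN_k$ and $\CF_k$, where $N=0$;
\item[(b)] $N+(\{0\}\cup A^-(S))$ in the classes $\NE_k$ and $\NECF_k$;
\item[(c)] $N+(\{0\}\cup A(S))$ in the four shift-extensions.
\end{enumerate}
The order of $T$ is at most $k$ in (a) and (b), and at most $k+1$ in (c).

\begin{lemma}
The mapping $T$ is preference-based for all eight classes. It is recursive for the six classes other than $\LIN_k$ and $\LIN'_k$.
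\end{lemma}

\begin{proof}
Prefer $N+S$ over a different concept $N'+S'$ if $N>N'$, or if $N=N'$ and the least element of the symmetric difference of $S$ and $S'$ lies in $S'$. This lexicographic rule defines a strict linear order.

Let $N'+S'$ be a rival of $N+S$. Then $N'\le N$. Suppose that $N+S$ is not preferred. Then $N'=N$, and the least element $x$ of the symmetric difference lies in $S\sm S'$. It is an atom of $S$, since otherwise it would be the sum of two smaller elements of $S$, both of which lie in $S'$. As $N+x$ is not among the examples, we are in case (b), $S$ has $k$ atoms, and $x$ is the largest of them. Write the two concepts as $\spn{G}_+$ and $\spn{G'}_+$ with $|G|,|G'|\le k$. Then $G=A(S)$. Since $S$ and $S'$ agree below $x$, the $k-1$ elements of $G\sm\{x\}$ are atoms of $S'$ and so belong to $G'$. Both $G$ and $G'$ have sum $N$, so $G'$ has exactly one further element, namely $x$. This contradicts $x\notin S'$ and proves the first assertion.

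For the second assertion, call a sequence of concepts a \emph{rival chain} if each term after the first is a rival of its predecessor. We check that each concept has finitely many rivals and that there is no infinite rival chain.

In the four non-erasing classes, only finitely many concepts have minimum at most $N$. Along a rival chain the minimum never increases and, by the first assertion, no concept recurs. Both properties follow.

In $\CF_k$ and $\CF'_k$, let $N'+S'$ be a rival of $N+S$. Then $N'\le N$, and $S'$ contains the set $(N-N')+(\{0\}\cup A(S))$, whose greatest common divisor is $1$. This set generates a co-finite monoid, so there are finitely many choices of $S'$ for each $N'$. If $N'=N$, then $S\subsetneq S'$. Hence the pair $(N,|\nats_0\sm S|)$ decreases lexicographically along every rival chain, and no such chain is infinite.

By K\"onig's lemma, the rival chains starting at a concept $L$ have bounded length. The largest number of terms in such a chain is a rank function.
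\qed
\end{proof}

\subsection{The Lower Bounds in Theorem~\ref{th:linsets}}\label{app:lb}

The first lemma is the counting bound of~\cite{KSZ2019}, in a form suited to co-finite sets.

\begin{lemma}\label{lem:count}
Let $\cC$ be a class of subsets of $\nats_0$, each of which contains all integers from $M\in\nats$ on. If $\NCTD(\cC)\le s$, then $|\cC|\le(2M+1)^s$.
\end{lemma}

\begin{proof}
Take a non-clashing mapping of order at most $s$ and delete all examples $(x,b)$ with $x\ge M$. Every concept in $\cC$ is consistent with the deleted examples. So two distinct concepts that are left with the same set would be rivals of each other. There are at most $(2M+1)^s$ sets of at most $s$ labeled examples over $\{0,\ldots,M-1\}$.
\qed
\end{proof}

Next we need many generating sets whose small combinations cover all residues modulo a prime $p$. Amir and Gurel-Gurevich~\cite{AG2010} showed that the Cayley graph of $\ints_p$ with $n$ random generators typically has diameter of order $p^{1/n}$. The following lemma is a version of their upper bound with explicit constants, and like theirs it is proved by a second-moment argument. Call $r\in\ints_p^n$ \emph{good} if its coordinates are non-zero and pairwise distinct, and every element of $\ints_p$ equals $\sum_ia_ir_i$ for some integers $0\le a_i\le8p^{1/n}$.

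\begin{lemma}\label{lem:good}
Let $n\ge1$ and let $p\ge8n^2$ be a prime. Then at least $p^n/4$ vectors in $\ints_p^n$ are good.
\end{lemma}

\begin{proof}
Let $h=\lceil p^{1/n}\rceil$ and $B=\{0,\ldots,h-1\}^n$, so that $h\le p\le|B|$. Choose $r$ uniformly at random, and let $Z$ be the number of pairs $(a,a')\in B^2$ with $a^\top r=a'^\top r$ in $\ints_p$. For $a\ne a'$, this equation holds with probability $1/p$. So the expectation of $Z$ is at most $|B|+|B|^2/p\le2|B|^2/p$. By Markov's inequality, $Z\le4|B|^2/p$ with probability at least $1/2$.

In this event, the Cauchy--Schwarz inequality shows that $R=\{a^\top r:a\in B\}$ has at least $|B|^2/Z\ge p/4$ elements. The Cauchy--Davenport theorem~\cite{TV2006} states that $|R_1+R_2|\ge\min\{p,|R_1|+|R_2|-1\}$ for non-empty $R_1,R_2\subseteq\ints_p$. The sum of eight copies of $R$ therefore has at least $\min\{p,2p-7\}=p$ elements. Thus every residue is represented with coefficients at most $8(h-1)\le8p^{1/n}$.

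Finally, $r$ has a zero coordinate or two equal coordinates with probability at most $\binom{n+1}{2}/p\le1/8$. So $r$ is good with probability at least $3/8$.
\qed
\end{proof}

For $F\in\nats$, let $\cS_k(F)$ be the finite class of all $S\in\CF_k$ that contain all integers from $F$ on and have no atom larger than $F$.

\begin{lemma}\label{lem:many}
For every $k\ge2$, we have $|\cS_k(F)|/F^{k-1}\to\infty$ as $F\to\infty$.
\end{lemma}

\begin{proof}
Let $n=k-1$, and let $P_F$ be the set of primes $p$ with $8n^2\le p<\sqrt{F/(16n)}$. Fix $p\in P_F$ and put
\[
X=\frac{F}{16n\,p^{1/n}}\ge\frac{F}{16np}>p\enspace.
\]
Consider the integer vectors $(g_1,\ldots,g_n)\in[X,2X)^n$ that are good modulo $p$. Each residue class has at least $\lfloor X/p\rfloor\ge X/(2p)$ members in $[X,2X)$. By Lemma~\ref{lem:good}, the number of these vectors is at least
\[
\frac{p^n}{4}\left(\frac{X}{2p}\right)^n=\frac{F^n}{4(32n)^n\,p}\enspace.
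\]

For such a vector, let $S=\spn{p,g_1,\ldots,g_n}$. Every residue class modulo $p$ contains an element of $S$ that is at most $n\cdot8p^{1/n}\cdot2X=F$. Since $p\in S$, all integers from $F$ on belong to $S$. The generators are at most $F$, so $S\in\cS_k(F)$.

The least positive element of $S$ is $p$. Since $g_i+g_j\ge2X$ for all $i,j$, each element of $S$ below $2X$ has the form $tp$ or $g_i+tp$ with $t\ge0$. The $g_i$ have distinct non-zero residues. They are therefore exactly the least elements of $S$ in those non-zero residue classes that meet $S\cap[0,2X)$. Hence $S$ determines $p$ and the set $\{g_1,\ldots,g_n\}$, and we obtain
\[
|\cS_k(F)|\ge\frac{F^n}{4\,n!\,(32n)^n}\sum_{p\in P_F}\frac1p\enspace.
\]
The sum tends to infinity with $F$, because the series of the reciprocals of the primes diverges.
\qed
\end{proof}

We can now complete the proof of Theorem~\ref{th:linsets}. For $S\in\cS_k(F)$, let $\sigma(S)\le kF$ be the sum of its atoms, so that $\sigma(S)+S=\spn{A(S)}_+$. With $S$ ranging over $\cS_k(F)$ and $c$ over $\{0,\ldots,F-1\}$, consider the finite classes
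\begin{align*}
\cC_1&=\{S\}\subseteq\CF_k\enspace,\\
\cC_2&=\{\sigma(S)+S\}\subseteq\NECF_k\enspace,\\
\cC_3&=\{c+S\}\subseteq\CF'_k\enspace,\\
\cC_4&=\{c+\sigma(S)+S\}\subseteq\NECF'_k\enspace.
\end{align*}
Subtracting the minimum from a concept recovers $S$, after which the minimum determines $c$. Thus $|\cC_1|=|\cC_2|=|\cS_k(F)|$ and $|\cC_3|=|\cC_4|=F\,|\cS_k(F)|$. All of these concepts contain every integer from $M=(k+2)F$ on. By Lemma~\ref{lem:many}, for all sufficiently large $F$,
\[
|\cS_k(F)|>(2M+1)^{k-1}\quad\mbox{and}\quad F\,|\cS_k(F)|>(2M+1)^k\enspace.
\]
Lemma~\ref{lem:count} shows that $\cC_1$ and $\cC_2$ have NCTD at least $k$, and that $\cC_3$ and $\cC_4$ have NCTD at least $k+1$. These four classes are also contained in $\LIN_k$, $\NE_k$, $\LIN'_k$ and $\NE'_k$, respectively. Monotonicity now gives all lower bounds in Theorem~\ref{th:linsets}.
\qed

\end{document}
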